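\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\tpi}{{\pi_\dagger}}
\newcommand{\dpi}{{\pi_{\mathcal D}}}
\newcommand{\mpi}{{\pi_{\mathrm{mm}}}}
\newcommand{\epsA}{{\epsilon_\dagger}}
\newcommand{\epsD}{{\epsilon_{\mathcal D}}}
\newcommand{\Rt}{\overline R}
\newcommand{\Rp}{\widehat R}
\newcommand{\hD}{\widehat\Delta}

\title{Tight Bounds on Attack Influence for Defenses Against\\
Reward Poisoning in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the damage done by a reward poisoning attack a reinforcement
learning agent can undo. The attacker makes the smallest Euclidean change to the
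rewards under which a target policy is optimal by a margin $\epsA$.
Banihashem, Singla and Radanovic showed that their defense recovers a fraction
$(1-b)/(2+b)$ of the lost score when $b\le1$, where $b$ measures how strongly
actions affect state occupancies. Their additive error depends on the poisoned
rewards, and they asked whether this can be avoided. We remove both restrictions.
In every ergodic MDP with state space $S$, a linear program yields a policy that
recovers a fraction $1/(2+2b+4b\min\{b,\sqrt{|S|}\})$ of the lost score, with
additive error at most $2|S|\epsA$. We also show that: a) this fraction is optimal
in the worst case up to an absolute constant, even with two actions, and b) for
policies with a finite worst-case score, which include the earlier defense, the
best guarantee is exactly $(1-b)/2$ and the dependence on the poisoned rewards
cannot be removed. Our guarantee extends to an unknown margin, including one that
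the agent underestimates.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent can be trusted only as far as its reward
signal can. An adversary who edits the rewards before training can make the agent
adopt a \emph{target} policy of the adversary's choice, and can find the cheapest
such edit by convex optimization \cite{ma,rakhsha}. The target policy may be
arbitrarily poor under the true rewards.

Banihashem, Singla and Radanovic \cite{bsr} observed that a cheapest edit reveals
information about the true rewards. Their defense, which we call the
\emph{maximin policy}, maximizes the worst-case score over all true rewards
consistent with the poisoned ones. They measure its benefit through the
\emph{attack influence} $\Delta^\pi$, the suboptimality of a policy $\pi$ under
the true rewards. With $\tpi$ denoting the target, their bounds have the form
\[
 \Delta^{\pi}\le(1-\kappa)\,\Delta^{\tpi}+C .
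\]
Thus $\kappa$ is the fraction of the loss that the defense recovers.

These bounds have two limitations. First, they are conditional. The explicit bound
needs $b=\beta/\mu_{\min}^2\le1$, where $\beta$ is the largest change in a state's
occupancy caused by changing one action of $\tpi$, and $\mu_{\min}$ is the
smallest state occupancy. In particular, no such change may move an occupancy by
more than $1/|S|^2$. Second, outside of MDPs whose transitions ignore the action,
$C$ depends on the poisoned rewards. Removing this dependence, or showing that it
must stay, is posed as an open problem in \cite[Section 7]{bsr}. This leads to our
question: \emph{can an agent recover a definite fraction of the loss in every
ergodic MDP, at a price that does not depend on the rewards?}

We show that it can, and we determine the best fraction up to a constant factor.
Table~\ref{tab} compares the guarantees.

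\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llcl}
\toprule
 & Range & Recovered fraction $\kappa$ & Additive term $C$\\
\midrule
Maximin policy \cite[Theorem 3]{bsr} & $b\le1$ & $(1-b)/(2+b)$ & reward dependent\\
Maximin policy, Theorem~\ref{thm.cert} & $b\le1$ & $(1-b)/2$ & reward dependent\\
New defense, Theorem~\ref{thm.main} & all $b$ &
 $1/(2+2b+4b\min\{b,\sqrt{|S|}\})$ & $2|S|\epsA$\\
\bottomrule
\end{tabular}
\caption{Guarantees on attack influence for attack margin $\epsA$. The fraction in
the second row is sharp for the maximin policy. The fraction in the third row is
sharp among all defenses, up to a constant factor.}
\label{tab}
\end{table}

\noindent\textbf{Contributions.} Our results are as follows.
\begin{itemize}
\item We characterize all pairs $(\kappa,C)$ that can be achieved on a given
instance, and attain them by linear programming (Theorem~\ref{thm.opt}).
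\item As our main result, we prove an influence bound for every ergodic MDP whose
additive term is free of the rewards (Theorem~\ref{thm.main}). We prove a matching
impossibility result for arbitrary defenses (Theorem~\ref{thm.lower}).
\item We find the exact worst-case fraction for the maximin policy, and show that
both limitations above are inherent to it (Theorem~\ref{thm.cert}).
\item We give a defense for an unknown margin whose guarantee degrades linearly
when the margin is underestimated (Theorem~\ref{thm.unknown}).
\end{itemize}

\section{Related Work}

Three lines of research are closest to this paper.

\noindent\textbf{Reward poisoning attacks.}
Minimum-cost attacks that force a target policy were developed in
\cite{ma,rakhsha}. The power and limits of such attacks have also been studied for
online learners \cite{zhang,rangi} and for linear MDPs \cite{linear}. These works
mainly ask when an attack succeeds and what it costs.

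\noindent\textbf{Defenses that use the structure of the attack.}
The model, the description of the plausible true rewards (Lemma~\ref{lm.cone}),
and the notion of attack influence come from \cite{bsr}. That paper also suggests
optimizing performance relative to the target as a direction for future work. Its
journal version \cite{bsrj} studies the worst-case score under more general attack
costs. Nika et al.\ \cite{nika} learn the defense parameter over repeated
interactions, and Zeng et al.\ \cite{zeng} prove a minimax equality for the
worst-case score. To our knowledge, the influence bounds of \cite{bsr} are the
best previously known in this model. Theorem numbers in our citations refer to
the arXiv version.

\noindent\textbf{Planning with uncertain rewards.}
Minimax regret for uncertain rewards is studied in \cite{regan,xu}, and robust
improvement over a baseline policy in \cite{petrik}. The idea of improving on a
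baseline for all nonnegative combinations of given reward features, using the
minimax theorem and linear programming, is due to Syed et al.\
\cite{syed07,syed08}. Our linear program is of this type. In general the
improvement such a program guarantees can be zero. Our main work is to show that
it is positive for the features generated by a poisoning attack, and to find its
worst-case size.

\section{Formal Setting}

We work in the setting of \cite{bsr}, which we recall before stating our
objective.

\subsection{Preliminaries}

An MDP $(S,A,R,P,\gamma,\sigma)$ has finite state and action sets with $|A|\ge2$,
rewards $R\in\mathbb R^{S\times A}$, transition probabilities $P(s,a,s')$,
discount factor $\gamma\in[0,1)$, and initial distribution $\sigma$. The occupancy
measures of a stochastic policy $\pi$ are
\[
 \psi^\pi(s,a)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr[s_t=s,a_t=a],\qquad
 \mu^\pi(s)=\sum_a\psi^\pi(s,a),
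\]
and its \emph{score} is $\rho^\pi=\ip{R}{\psi^\pi}$. The set $\Psi$ of all
$\psi^\pi$ is the polytope of nonnegative solutions to
\begin{equation}\label{eq.flow}
 \sum_a\psi(s,a)=(1-\gamma)\sigma(s)+\gamma\sum_{s',a}\psi(s',a)P(s',a,s)
 \qquad\forall s .
\end{equation}
Each $\psi\in\Psi$ is the occupancy measure of the policy
$\pi(a|s)\propto\psi(s,a)$ \cite[Theorem 2]{syed08}, so we identify policies with
points of $\Psi$. History-dependent policies and mixtures of policies give no
further occupancy measures \cite{puterman}. As in \cite{bsr}, the MDP is ergodic,
so that $\mu_{\min}=\min_{\pi,s}\mu^\pi(s)>0$.

\subsection{Reward Poisoning Attacks}

\textbf{Attack model.} The attacker has a deterministic target policy $\tpi$ and a
margin $\epsA>0$. It replaces the true rewards $\Rt$ by the unique solution
$\Rp=\mathcal A(\Rt,\tpi,\epsA)$ of
\begin{equation}\label{P1}\tag{P1}
 \min_R\norm{R-\Rt}_2\quad\text{s.t.}\quad
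 \rho^{\tpi}\ge\rho^\pi+\epsA\quad\text{for all deterministic }\pi\ne\tpi .
\end{equation}
The agent sees the MDP with rewards $\Rp$, from which it can compute $\tpi$.

\noindent\textbf{Notation.} Write $\psi^\dagger$ and $\mu^\dagger$ for the
occupancy measures of $\tpi$. Let $\mathcal N$ be the set of pairs $i=(s_i,a_i)$
with $a_i\ne\tpi(s_i)$. For $i\in\mathcal N$, let $\pi_i$ be the policy that plays
$a_i$ at $s_i$ and follows $\tpi$ elsewhere. Define
\[
 \phi_i=\psi^{\pi_i}-\psi^\dagger,\qquad
 \beta=\max_{i\in\mathcal N}\norm{\mu^{\pi_i}-\mu^\dagger}_\infty,\qquad
 b=\frac{\beta}{\mu_{\min}^2}.
\]
The constraints of \eqref{P1} are equivalent to $\ip{R}{\phi_i}\le-\epsA$ for all
$i\in\mathcal N$ \cite[Lemma 1]{rakhsha}. An \emph{instance} consists of an
ergodic MDP, a target $\tpi$ and a margin $\epsA$, where the rewards $\Rp$ of the
MDP satisfy these constraints. Its \emph{tight} pairs are
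$\Theta=\{i\in\mathcal N:\langle\Rp,\phi_i\rangle=-\epsA\}$. We call $\Rt$
\emph{plausible} if $\mathcal A(\Rt,\tpi,\epsA)=\Rp$.

\begin{lemma}[{\cite[Lemma 1]{bsr}}]\label{lm.cone}
The plausible rewards are exactly the vectors
$\Rp+\sum_{i\in\Theta}\lambda_i\phi_i$ with all $\lambda_i\ge0$.
\end{lemma}

\noindent\textbf{The maximin policy.} By Lemma~\ref{lm.cone}, the worst-case score
of $\pi$ over the plausible rewards is finite exactly when
$\ip{\phi_i}{\psi^\pi}\ge0$ for all $i\in\Theta$. It then equals the score under
$\Rp$. We call such policies \emph{certified}. The maximin policy $\mpi$ is a
certified policy with the largest score under $\Rp$ \cite[Theorem 1]{bsr}.

\subsection{Problem Statement}

The attack influence of $\pi$, and its counterpart under the poisoned rewards, are
\[
 \Delta^\pi=\max_{\psi\in\Psi}\ip{\Rt}{\psi-\psi^\pi},\qquad
 \hD^\pi=\langle\Rp,\psi^\dagger-\psi^\pi\rangle .
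\]
For $\kappa\in[0,1]$, we say that $\pi$ is a \emph{$(\kappa,C)$-defense} if
\[
 \Delta^\pi\le(1-\kappa)\,\Delta^{\tpi}+C\qquad\text{for every plausible }\Rt .
\]
Our goal is to make $\kappa$ large and $C$ small. We write $\kappa^*$ for the
supremum of all $\kappa$ for which the instance has a $(\kappa,C)$-defense with
finite $C$.

\section{Known Parameter Setting}\label{sec.known}

We first suppose that the agent knows $\epsA$, and hence $\Theta$. All proofs are
in the appendices.

\subsection{Optimal Defense Policy}

Lemma~\ref{lm.cone} suggests comparing a policy with the target along each
direction $\phi_i$. Let
\[
 g_i(\pi)=\ip{\phi_i}{\psi^\pi-\psi^\dagger},\qquad h_i=\max_\pi g_i(\pi).
\]
We have $h_i\ge g_i(\pi_i)=\norm{\phi_i}_2^2>0$, and $h_i$ is found by solving the
MDP with rewards $\phi_i$.

\begin{theorem}\label{thm.opt}
A policy $\pi$ is a $(\kappa,C)$-defense if and only if $\hD^\pi\le C$ and
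$g_i(\pi)\ge\kappa h_i$ for all $i\in\Theta$. In this case, for every plausible
$\Rt$,
\begin{equation}\label{eq.refined}
 \Delta^\pi\le\max\bigl\{\hD^\pi,\ (1-\kappa)(\Delta^{\tpi}+\epsA)+\hD^\pi-\epsA\bigr\}.
\end{equation}
Consequently, for $\kappa\in[0,1]$, the linear program
\begin{equation}\label{P2}\tag{P2}
 \max_{\psi\in\Psi}\ \langle\Rp,\psi\rangle\quad\text{s.t.}\quad
 \ip{\phi_i}{\psi-\psi^\dagger}\ge\kappa h_i\quad\forall i\in\Theta
\end{equation}
is feasible exactly when $\kappa\le\kappa^*$, and its solution is a
$(\kappa,C)$-defense with the least possible $C$.
\end{theorem}

Treating $\kappa$ as a variable gives a linear program for $\kappa^*$. The proof of
Theorem~\ref{thm.opt} adapts the arguments of \cite[Theorems 2 and 4]{bsr} to an
arbitrary policy. Indeed, \cite[Theorem 2]{bsr} is \eqref{eq.refined} for
$\pi=\mpi$ and $\kappa=\min_{i\in\Theta}g_i(\mpi)/h_i$, under the assumption that
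this number is nonnegative. For that $\kappa$ the policy $\mpi$ is feasible in
\eqref{P2}. So on every instance where the earlier bound applies, \eqref{P2} gives
a bound that is at least as good.

\subsection{Attack Influence}

Theorem~\ref{thm.opt} does not say how large $\kappa$ can be, or what it costs in
$C$. The difficulty is that the directions $\phi_i$ can nearly cancel, so a policy
that gains along one may lose along another. Our main result bounds the effect of
this cancellation.

\begin{theorem}\label{thm.main}
For every instance, \eqref{P2} is feasible with
\[
 \kappa=\kappa_0:=\frac{1}{2+2b+4b\min\{b,\sqrt{|S|}\}},
\]
and its solution $\dpi$ satisfies, for every plausible $\Rt$,
\[
 \Delta^{\dpi}\le(1-\kappa_0)\,\Delta^{\tpi}+\min\{1+b,\,2\}\cdot|S|\cdot\epsA .
\]
In addition, $\kappa^*\ge1/(2+2b+b^2)$.
\end{theorem}

For $0<b<1$ we have $(2+b)/(1-b)>2+3b+3b^2\ge1/\kappa_0$. Hence $\kappa_0$ is
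strictly larger than the fraction $(1-b)/(2+b)$ of \cite[Theorem 3]{bsr}. That
fraction vanishes at $b=1$, whereas $\kappa_0$ is positive for every $b$.

When transitions ignore the action we have $b=0$, and the theorem gives
$\kappa_0=1/2$ with $C=|S|\epsA$. The fraction $1/2$ cannot be improved there
\cite[Theorem 7]{bsr}. The order of the additive term cannot be improved either.
If such an MDP has two actions and $\Theta=\mathcal N$, then $g_i(\pi)\ge h_i/2$
means $\pi(a_i|s_i)\ge1/2$, and this forces $\hD^\pi\ge|S|\epsA/2$.

The next theorem shows that the decay of $\kappa_0$ for large $b$ is unavoidable.

\begin{theorem}\label{thm.lower}
There is an absolute constant $c$ such that, for all $B\ge220$ and $n\ge7$, some
instance with $|A|=2$, $|S|\le n$ and $b\le B$ has
\[
 \kappa^*\le\frac{c}{B\min\{B,\sqrt n\}} .
\]
\end{theorem}

Combining the two theorems, for all $B\ge0$ and $n\ge7$ the infimum of $\kappa^*$
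over instances with $b\le B$ and $|S|\le n$ is within absolute constant factors of
$1/(1+B\min\{B,\sqrt n\})$. For $B<220$ the upper bound here is just
$\kappa^*\le1$.

\subsection{Attack Influence of Certified Policies}

The policy in Theorem~\ref{thm.main} need not be certified. An agent that wants a
certificate can add the constraints $\ip{\phi_i}{\psi}\ge0$, $i\in\Theta$, to
\eqref{P2}. We now determine what this requirement costs.

\begin{theorem}\label{thm.cert}
If $b\le1$, every certified policy $\pi$ is a $(\frac{1-b}{2},\hD^\pi)$-defense.
Conversely, let $B,\tau,\epsA>0$. There are ergodic dynamics on three states and a
target policy with $b=B$ such that, for every $L>0$, some choice of $\Rp$ gives an
instance in which every certified policy $\pi$ has the following properties.
\begin{itemize}
\item[(i)] If $\pi$ is a $(\kappa,C)$-defense, then $\kappa\le\frac{1-b}{2}+\tau$.
\item[(ii)] If $b>1+2\tau$, then $\Delta^\pi-\Delta^{\tpi}$ is unbounded above over
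the plausible rewards.
\item[(iii)] For $\Rt=\Rp$ we have $\Delta^{\tpi}=0$ and $\Delta^\pi\ge L$.
\end{itemize}
\end{theorem}

The first claim improves \cite[Theorem 3]{bsr} for the maximin policy itself, and
(i) shows that the new fraction is exact. By (ii), $b=1$ is the threshold beyond
which a certificate can make the agent arbitrarily worse off than having no
defense. Part (iii) and Theorem~\ref{thm.main} together settle the open problem of
\cite{bsr}. For the maximin policy, no bound free of $\Rp$ holds in general at any
$b>0$. For the solution of \eqref{P2}, such a bound always holds.

\section{Unknown Parameter Setting}\label{sec.unknown}

Now suppose that the agent only has a guess $\epsD>0$ for $\epsA$. If
$\epsD<\epsA$, the defense of \cite{bsr} returns the target policy and recovers
nothing \cite[Theorem 6]{bsr}. We avoid this by using $\epsD$ as a budget. As in
\cite{bsr}, the agent computes the observed margin
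$\widehat\epsilon=\min_{i\in\mathcal N}\hD^{\pi_i}$. It then solves \eqref{P2} with
$\kappa=\kappa_0$ and with $\widehat\epsilon$ in place of $\epsA$, obtaining
$\psi_0$. Finally, it plays the policy $\dpi$ with occupancy measure
\[
 (1-\alpha)\psi^\dagger+\alpha\psi_0,\qquad\alpha=\min\{1,\epsD/\widehat\epsilon\}.
\]

\begin{theorem}\label{thm.unknown}
For all $\epsA,\epsD>0$ and all true rewards $\Rt$, this policy satisfies
\[
 \Delta^{\dpi}\le\Bigl(1-\kappa_0\min\Bigl\{1,\frac{\epsD}{\epsA}\Bigr\}\Bigr)\Delta^{\tpi}
 +2|S|\min\{\epsD,\widehat\epsilon\}.
\]
Conversely, if $\Theta\ne\emptyset$, every $(\kappa,C)$-defense has
$\kappa\le C/\epsA$.
\end{theorem}

Overestimating the margin therefore leaves the recovered fraction unchanged.
Underestimating it scales the fraction by $\epsD/\epsA$. By the converse, every
defense with a fixed additive term must lose at rate $1/\epsA$.

\section{Concluding Discussions}

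We have shown that a definite fraction of the influence of a minimum-cost reward
poisoning attack can be removed in every ergodic MDP, and we have found the
worst-case size of this fraction. Some questions remain.

\noindent\textbf{Exact constants.} The worst-case fraction for certified policies
is now known exactly. For general policies we know it only up to a constant
factor when $b>0$.

\noindent\textbf{Other attack costs.} Our proofs use the Euclidean cost through
Lemma~\ref{lm.cone}. For other costs, such as those in \cite{bsrj}, the plausible
rewards have a different geometry, and we do not know the best fraction.

\noindent\textbf{Inexact attacks.} We assume that the attacker solves \eqref{P1}
exactly. It would be useful to have similar bounds for attacks that are only
approximately optimal.

\appendix

\section{List of Appendices}

\begin{itemize}
\item Appendix~\ref{app.mdp} proves the facts about occupancy measures that we
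need, and gives a way to construct instances.
\item Appendix~\ref{app.known} proves Theorems~\ref{thm.opt}--\ref{thm.cert}.
\item Appendix~\ref{app.unknown} proves Theorem~\ref{thm.unknown}.
\end{itemize}

\section{Background and Additional MDP Properties}\label{app.mdp}

\subsection{Occupancy Measures Relative to the Target}

Throughout the appendices we write
\[
 m=\mu_{\min},\qquad\mu_i=\mu^{\pi_i}(s_i),\qquad
 \delta_i=\mu^{\pi_i}-\mu^\dagger,\qquad
 \Lambda(\psi)=\sum_{i\in\mathcal N}\frac{\psi(i)}{\mu_i}.
\]
Thus $|S|m\le1$, $\mu_i\ge m$, $\sum_s\delta_i(s)=0$, and
$\norm{\delta_i}_\infty\le\beta=bm^2$. For $f\in\mathbb R^{S\times A}$, let
$f_\dagger(s)=f(s,\tpi(s))$. Standard basis vectors are denoted by $e$.

On $\mathcal N$, the vector $\phi_i$ equals $\mu_ie_i$. On the target pairs,
$(\phi_i)_\dagger=\delta_i-\mu_ie_{s_i}$. Hence
\begin{equation}\label{eq.phi}
 \ip{\phi_i}{f}=\mu_i\bigl(f(i)-f_\dagger(s_i)\bigr)+\ip{\delta_i}{f_\dagger},
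 \qquad\text{and so}\qquad
 -\ip{\phi_i}{\psi^\dagger}=\mu_i\mu^\dagger(s_i)-\ip{\delta_i}{\mu^\dagger}.
\end{equation}

\begin{lemma}\label{lm.occ}
For all $\psi\in\Psi$ and $i\in\mathcal N$:
\begin{itemize}
\item[(a)] $\psi-\psi^\dagger=\sum_{j\in\mathcal N}\frac{\psi(j)}{\mu_j}\phi_j$;
\item[(b)] $\ip{\phi_i}{\psi}\le\mu_i(\mu^\dagger(s_i)+bm)$;
\item[(c)] $\Lambda(\psi)\le(1+b)|S|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The difference $f$ of the two sides vanishes on $\mathcal N$ and satisfies the
homogeneous version of \eqref{eq.flow}. So
$f_\dagger=\gamma P_\dagger^{\top}f_\dagger$, where $P_\dagger$ is the transition
matrix of $\tpi$. Since $\gamma<1$, we get $f=0$.

(b) Let $\chi=\sum_{j\in\mathcal N}\psi(j)$. Summing (a) over the actions at $s_i$
gives $\psi(i)\le\sum_a\psi(s_i,a)\le\mu^\dagger(s_i)+\chi\beta/m$. Also,
$\ip{\delta_i}{\psi_\dagger}\le(1-\chi)\beta\le\mu_i(1-\chi)\beta/m$. Insert both
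bounds into \eqref{eq.phi} and use $\beta/m=bm$.

(c) Let $\Lambda_s=\sum_{j:s_j=s}\psi(j)/\mu_j$. The entry $(\phi_j)_\dagger(s)$
equals $-\mu^\dagger(s)$ if $s_j=s$, and is at most $\beta$ otherwise. By (a) and
$\Lambda(\psi)\le1/m$,
\[
 0\le\psi_\dagger(s)\le\mu^\dagger(s)(1-\Lambda_s)+\beta/m
 \le\mu^\dagger(s)(1+b-\Lambda_s).
\]
So $\Lambda_s\le1+b$ for every $s$.
\end{proof}

\subsection{Constructing Instances}

It is convenient to specify our examples by transition rates.

\begin{lemma}\label{lm.rates}
Let $\sigma$ have full support, and let $q(s,a,s')\ge0$ be arbitrary rates, where
$s'=s$ is allowed. Put $q(s,a)=\sum_{s'}q(s,a,s')$. There are $\gamma<1$ and
strictly positive transition probabilities $P$ such that every policy satisfies
\begin{equation}\label{eq.rates}
 \mu^\pi(s)+\sum_a\psi^\pi(s,a)\,q(s,a)
 =\sigma(s)+\sum_{s',a}\psi^\pi(s',a)\,q(s',a,s)\qquad\forall s .
\end{equation}
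Moreover, for any $\tpi$ and $\epsA$, every subset of $\mathcal N$ is the tight set
of some $\Rp$.
\end{lemma}

\begin{proof}
Choose $T\ge\max_{s,a}q(s,a)$ and set
\[
 \gamma=\frac{T+1/2}{T+1},\qquad
 P(s,a,s')=\frac{\sigma(s')/2+q(s,a,s')+(T-q(s,a))\mathbf 1[s'=s]}{T+1/2}.
\]
Multiplying \eqref{eq.flow} by $T+1$ and using $\sum_{s,a}\psi^\pi(s,a)=1$ gives
\eqref{eq.rates}. For the last claim, let $\Rp$ vanish on the target pairs, so that
$\langle\Rp,\phi_i\rangle=\mu_i\Rp(i)$. Take $\Rp(i)=-\epsA/\mu_i$ on the chosen
subset and $\Rp(i)<-\epsA/\mu_i$ on the rest of $\mathcal N$.
\end{proof}

\section{Proofs of Section~\ref{sec.known}}\label{app.known}

\subsection{Proof of Theorem~\ref{thm.opt}}

\begin{proof}
For $\Rt=\Rp+\sum_{i\in\Theta}\lambda_i\phi_i$, the definitions give
\begin{equation}\label{eq.identity}
 \Delta^\pi=\Delta^{\tpi}+\hD^\pi-\sum_{i\in\Theta}\lambda_ig_i(\pi).
\end{equation}

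\emph{Part 1 (Sufficiency).} Let $\pi^*$ be a deterministic optimal policy for
$\Rt$. If $g_i(\pi)\ge\kappa h_i$ on $\Theta$, then
\[
 \sum_i\lambda_ig_i(\pi)\ge\kappa\sum_i\lambda_ig_i(\pi^*)
 =\kappa\bigl(\Delta^{\tpi}+\hD^{\pi^*}\bigr),
\]
where the equality is \eqref{eq.identity} for $\pi^*$. If $\pi^*=\tpi$, then
$\Delta^{\tpi}=0$ and \eqref{eq.identity} gives $\Delta^\pi\le\hD^\pi$. Otherwise
$\hD^{\pi^*}\ge\epsA$, and \eqref{eq.identity} bounds $\Delta^\pi$ by the second
term in \eqref{eq.refined}. Both terms are at most
$(1-\kappa)\Delta^{\tpi}+\hD^\pi$.

\emph{Part 2 (Necessity).} Let $\pi$ be a $(\kappa,C)$-defense. Taking $\Rt=\Rp$
shows that $\hD^\pi\le C$. Next take $\Rt=\Rp+\lambda\phi_i$ with $i\in\Theta$, and
let $\lambda\to\infty$. Then $\Delta^{\tpi}=\lambda h_i+O(1)$, so
\eqref{eq.identity} gives
\[
 C\ge\Delta^\pi-(1-\kappa)\Delta^{\tpi}=\lambda\bigl(\kappa h_i-g_i(\pi)\bigr)+O(1).
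\]
Hence $g_i(\pi)\ge\kappa h_i$.

The claims about \eqref{P2} follow, since it minimizes $\hD^\pi$ under these
constraints. The supremum $\kappa^*$ is attained because $\Psi$ is compact.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}}

Let $n=|S|$ and $\omega=\min\{b,\sqrt n\}$. If $\Theta=\emptyset$, then $\tpi$
solves \eqref{P2} for every $\kappa$ and there is nothing to prove. So assume
$\Theta\ne\emptyset$, and define
\[
 \Psi_\Theta=\{\psi\in\Psi:\psi(i)=0\ \ \forall i\in\mathcal N\setminus\Theta\},\qquad
 X=\{\psi\in\Psi_\Theta:\Lambda(\psi)\le2n\}.
\]
Both polytopes contain $\psi^\dagger$. The main step is to handle one combination
of the directions $\phi_i$ at a time.

\begin{lemma}\label{lm.key}
Let $\lambda$ be a probability vector on $\Theta$, and let
$v=\sum_i\lambda_i\phi_i$. Then
\begin{align}
 \sum_i\lambda_ih_i&\le(2+2b+4b\omega)\max_{\psi\in X}\ip{v}{\psi-\psi^\dagger},
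 \label{eq.key1}\\
 \sum_i\lambda_ih_i&\le(2+2b+b^2)\max_{\psi\in\Psi}\ip{v}{\psi-\psi^\dagger}.
 \label{eq.key2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Part 1 (The left-hand side).} Define $p,\delta,w\in\mathbb R^S$ and a
number $M$ by
\[
 p=\sum_i\lambda_i\mu_ie_{s_i},\qquad\delta=\sum_i\lambda_i\delta_i,\qquad
 w=p-\delta,\qquad M=m\sum_i\lambda_i\mu_i .
\]
Then $v_\dagger=-w$ and $M=m\sum_sw(s)$. Also $M\ge m^2$, so
$\norm{\delta}_\infty\le\beta\le bM$. By \eqref{eq.phi} and Lemma~\ref{lm.occ}(b),
we have $h_i\le2\mu_i\mu^\dagger(s_i)+bm\mu_i-\ip{\delta_i}{\mu^\dagger}$.
Averaging over $i$ gives
\begin{equation}\label{eq.h}
 \sum_i\lambda_ih_i\le\ip{\mu^\dagger}{2w+\delta}+bM .
\end{equation}

\emph{Part 2 (An auxiliary MDP).} Let $r$ equal $v$ on the target pairs and $0$ on
$\mathcal N$. On $\mathcal N$ we have $v\ge0$ and $\psi^\dagger=0$. So
$\ip{v}{\psi-\psi^\dagger}\ge\ip{r}{\psi-\psi^\dagger}$ for all $\psi\in\Psi$, and
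it suffices to prove both claims with $r$ in place of $v$.

Put $G=\max_{\psi\in X}\ip{r}{\psi-\psi^\dagger}$. By linear programming duality
there is a multiplier $\theta\ge0$ such that
\[
 G=H+2n\theta,\qquad\text{where}\quad
 H=\max_{\psi\in\Psi_\Theta}\bigl[\ip{r}{\psi-\psi^\dagger}-\theta\Lambda(\psi)\bigr]\ge0 .
\]
If $b\le1$, then $X=\Psi_\Theta$ by Lemma~\ref{lm.occ}(c), and we take $\theta=0$.

Consider the MDP in which only target pairs and tight pairs are available. The
target action at $s$ has reward $-w(s)$, and a pair $i\in\Theta$ has reward
$-\theta/\mu_i$. Its optimal score is $H-\ip{\mu^\dagger}{w}$. Let $V$ be its
optimal discounted value function, and set
\[
 U(s,a)=V(s)-\gamma\sum_{s'}P(s,a,s')V(s'),\qquad u=U_\dagger,\qquad z=u+w .
\]
By \eqref{eq.flow}, $\ip{U}{\psi}=(1-\gamma)\ip{\sigma}{V}$ for every
$\psi\in\Psi$. This is the usual invariance under potential-based shaping
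\cite{ng}. It has two consequences. First, $\ip{\mu^\dagger}{u}$ is the optimal
score, so $H=\ip{\mu^\dagger}{z}$. Second, $\ip{\phi_i}{U}=0$, so \eqref{eq.phi}
gives $\mu_iU(i)=\mu_iu(s_i)-\ip{\delta_i}{u}$.

The Bellman optimality equations now imply
\begin{equation}\label{eq.bell}
 z\ge0,\qquad\mu_iu(s_i)-\ip{\delta_i}{u}\ge-\theta\quad\forall i\in\Theta .
\end{equation}
In particular, $m\norm{z}_1\le H$. If $z(s)>0$, the target action is not optimal at
$s$. Some tight pair at $s$ is then optimal, and its inequality in \eqref{eq.bell}
is an equality.

Put $Y=m\sqrt n\norm{u}_2$. Then $m\norm{u}_1\le Y$, and so
$|\ip{\delta_i}{u}|/\mu_i\le bm\norm{u}_1\le bY$. We obtain three facts:
\begin{align}
 &\ip{w}{u}\ge-\theta,\label{eq.f1}\\
 &u(s)\le bY&&\text{if }z(s)>0,\label{eq.f2}\\
 &{-\mu^\dagger(s)}\,u(s)\le\mu^\dagger(s)\,bY+(1+b)\theta
 &&\text{if }s=s_i\text{ for some }i\in\Theta.\label{eq.f3}
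\end{align}
Here \eqref{eq.f1} is the $\lambda$-average of the inequalities in \eqref{eq.bell},
and \eqref{eq.f2} comes from the equality case. For \eqref{eq.f3}, multiply
\eqref{eq.bell} by $\mu^\dagger(s_i)/\mu_i$ and use
$\mu^\dagger(s_i)\le\mu_i+\beta\le(1+b)\mu_i$.

\emph{Part 3 (Bounding $Y$).} Since $w=z-u$, we have
\begin{equation}\label{eq.M}
 M\le m\norm{z}_1+m\norm{u}_1\le H+Y .
\end{equation}
By \eqref{eq.f1}, \eqref{eq.f2} and $z\ge0$,
\[
 \norm{u}_2^2=\ip{u}{z}-\ip{u}{w}\le\min\{bY,\norm{u}_2\}\,\norm{z}_1+\theta .
\]
Multiply by $nm^2$, and use $m\norm{z}_1\le H$, $m^2\le M$ and $nm\le1$. This gives
\begin{equation}\label{eq.Y}
 Y^2\le\min\{nmb,\sqrt n\}\,YH+n\theta M\le\omega YH+n\theta M .
\end{equation}
We claim that $Y\le\omega G$. If $\theta=0$, this is immediate from \eqref{eq.Y}.
If $\theta>0$, then $b>1$ and so $\omega\ge1$. The claim is then clear when
$Y\le H$. When $Y>H$, \eqref{eq.M} gives $M\le2Y$, and \eqref{eq.Y} gives
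$Y\le\omega H+2n\theta\le\omega G$.

\emph{Part 4 (Proof of \eqref{eq.key1}).} For every state $s$,
\[
 \mu^\dagger(s)\bigl(2w(s)+\delta(s)\bigr)
 \le\mu^\dagger(s)\bigl(2z(s)+2bY+bM\bigr)+2(1+b)\theta .
\]
If $s$ has a tight pair, this follows from $w=z-u$ and \eqref{eq.f3}. Otherwise
$p(s)=0$, so $2w(s)+\delta(s)=-\delta(s)\le bM$. Sum over $s$ and apply
\eqref{eq.h}, \eqref{eq.M} and $Y\le\omega G$:
\begin{align*}
 \sum_i\lambda_ih_i&\le2H+2bY+2bM+2(1+b)n\theta\\
 &\le2(1+b)(H+n\theta)+4bY\ \le\ (2+2b+4b\omega)\,G .
\end{align*}

\emph{Part 5 (Proof of \eqref{eq.key2}).} Repeat the construction of Part 2 with
$\theta=0$ and with all actions available. Now
$H=\max_{\psi\in\Psi}\ip{r}{\psi-\psi^\dagger}$, and \eqref{eq.bell} and its
equality case hold with $\mathcal N$ in place of $\Theta$. So \eqref{eq.f1},
\eqref{eq.f2}, \eqref{eq.M} and \eqref{eq.Y} remain valid. With $\nu=nm\le1$, they
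give $Y\le\nu bH$ and $M\le(1+\nu b)H$.

A policy that never takes a target action has score $0$ under $r$. Hence the
optimal score $\ip{\mu^\dagger}{u}$ is nonnegative, and $\ip{\mu^\dagger}{w}\le H$.
Also,
$\ip{\mu^\dagger}{\delta}=\ip{\mu^\dagger-m\mathbf 1}{\delta}\le(1-\nu)bM$.
By \eqref{eq.h} and $\nu(2-\nu)\le1$,
\[
 \sum_i\lambda_ih_i\le2H+(2-\nu)\,b\,(1+\nu b)H\le(2+2b+b^2)H .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $\lambda$ range over the probability vectors on $\Theta$. The minimax theorem
and \eqref{eq.key1} give
\[
 \max_{\psi\in X}\min_{i\in\Theta}\bigl[\ip{\phi_i}{\psi-\psi^\dagger}-\kappa_0h_i\bigr]
 =\min_\lambda\max_{\psi\in X}\sum_i\lambda_i
 \bigl[\ip{\phi_i}{\psi-\psi^\dagger}-\kappa_0h_i\bigr]\ge0 .
\]
So some $\psi\in X$ is feasible for \eqref{P2} with $\kappa=\kappa_0$. This $\psi$
uses only target pairs and tight pairs. By the optimality of $\dpi$ and
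Lemma~\ref{lm.occ}(a) and (c),
\[
 \hD^{\dpi}\le\langle\Rp,\psi^\dagger-\psi\rangle=\epsA\Lambda(\psi)
 \le\min\{1+b,2\}\,n\,\epsA .
\]
The influence bound follows from Theorem~\ref{thm.opt}. The same minimax argument
over $\Psi$, using \eqref{eq.key2}, gives $\kappa^*\ge1/(2+2b+b^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.lower}}

We build an instance in which many tight directions each allow a sizeable gain,
while a positive combination of the tight directions allows very little.

\begin{proof}
\emph{Part 1 (The instance).} Let $N\ge2$ be the largest even integer with
$2N+3\le n$. Then $n\le2N+6\le5N$. Set
\[
 \ell=\min\{B/220,\sqrt N\},\qquad t=\ell/N,\qquad K=1+2t,\qquad\xi=5t/B .
\]
These satisfy $1/N\le t\le1$, $\ell t\le1$, $K\le3$ and $\xi\le1/(44N)$.

The states are $x,c_1,\dots,c_N,d_1,\dots,d_N,y_+,y_-$. The actions are $0$ and
$1$, and $\tpi$ always plays $0$. We apply Lemma~\ref{lm.rates} with the following
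rates, all other rates being zero.
\begin{itemize}
\item At $x$, action $0$ has rate $3Kt$ to each $d_k$. Action $1$ has rate $3Kt$ to
each $c_k$.
\item At $d_j$, both actions have rate $t$ to each of $y_+$ and $y_-$. In addition,
action $0$ has rate $2K/N$ to each $c_k$, and action $1$ has rate $2K/N$ to each
$d_k$.
\item At $c_j$, action $0$ has rate $t$ to each of $y_+$ and $y_-$. Action $1$ has
rate $2t$ to $y_+$ if $j$ is even, and rate $2t$ to $y_-$ if $j$ is odd.
\end{itemize}
Let $\sigma(x)=(1+3K\ell)\xi$, $\sigma(d_j)=3K\xi$ and $\sigma(c_j)=K\xi$. These
masses sum to at most $22N\xi\le1/2$. Split the remaining mass equally between
$y_+$ and $y_-$. Choose $\Rp$ so that
$\Theta=\{(x,1),(c_1,1),\dots,(c_N,1)\}$.

\emph{Part 2 (Occupancy measures).} Fix any policy, with occupancy measures $\psi$
and $\mu$, and write $D_a=\sum_j\psi(d_j,a)$. Equation \eqref{eq.rates} gives
\begin{equation}\label{eq.inst}
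 \mu(x)=\xi,\qquad
 \mu(d_j)=\xi+t\psi(x,0)+\frac{2D_1}{3N},\qquad
 \mu(c_j)=\xi+3t\psi(x,1)+\frac{2D_0}{N}.
\end{equation}
These values do not depend on $j$, so $D_0+D_1=N\mu(d_j)$. Adding three times the
second equation to the third yields $\mu(c_j)+\mu(d_j)=(4+3t)\xi$. Therefore
\[
 \mu(y_\pm)=\sigma(y_\pm)+tN(4+3t)\xi\pm t\sum_j(-1)^j\psi(c_j,1).
\]
By \eqref{eq.rates} we also have $\mu(y_\pm)\ge\sigma(y_\pm)\ge1/4$, so
$\mu_{\min}=\xi$. Under the target, $\mu^\dagger(d_j)=(1+t)\xi$ and
$\mu^\dagger(c_j)=\mu_c:=(3+2t)\xi$. Changing one action of the target has only the
following effects on state occupancies.
\begin{itemize}
\item At $x$: each $\mu(c_k)$ rises by $t\xi$ and each $\mu(d_k)$ falls by $t\xi$.
\item At $c_j$: mass $t\mu_c\le5t\xi$ moves between $y_+$ and $y_-$.
\item At $d_j$: the new common value $\mu'$ of the $\mu(d_k)$ satisfies
$\mu'=(1+t)\xi+2\mu'/(3N)$, so $\mu'\le3\xi$. Each $\mu(d_k)$ and $\mu(c_k)$
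changes by $2\mu'/(3N)\le2t\xi$.
\item At $y_+$ or $y_-$: nothing changes.
\end{itemize}
Thus $\beta\le5t\xi$, and $b\le5t/\xi=B$.

\emph{Part 3 (Bounding $\kappa^*$).} By Part 2, the tight directions are
\begin{align*}
 \phi_{(x,1)}&=\xi(e_{x,1}-e_{x,0})+t\xi\sum_j(e_{c_j,0}-e_{d_j,0}),\\
 \phi_{(c_j,1)}&=\mu_c\bigl(e_{c_j,1}-e_{c_j,0}+(-1)^jt\,(e_{y_+,0}-e_{y_-,0})\bigr).
\end{align*}
Take $\lambda_{(x,1)}=2/(t\xi)$ and $\lambda_{(c_j,1)}=1/\mu_c$, and let
$v=\sum_i\lambda_i\phi_i$. The entries at $y_\pm$ cancel because $N$ is even. By
\eqref{eq.inst}, every $\psi\in\Psi$ satisfies
\[
 \ip{v}{\psi}=\frac2t\bigl(\psi(x,1)-\psi(x,0)\bigr)+\sum_j\mu(c_j)-2D_0
 =\Bigl(N-\frac2t\Bigr)\xi+\Bigl(\frac4t+3\ell\Bigr)\psi(x,1).
\]
Since $\ell\le1/t$ and $\psi(x,1)\le\xi$, we get
$\ip{v}{\psi-\psi^\dagger}\le7\xi/t=35/B$.

On the other hand, $\phi_{(c_j,1)}$ has entry $-t\mu_c$ at $(y,0)$ for one
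$y\in\{y_+,y_-\}$. The policy that deviates from $\tpi$ only at $y$ shows that
$h_{(c_j,1)}\ge t\mu_c\,\mu^\dagger(y)\ge t\mu_c/4$. Hence
$\sum_i\lambda_ih_i\ge Nt/4=\ell/4$.

Summing the constraints of \eqref{P2} at $\kappa=\kappa^*$ with weights $\lambda_i$
now gives $\kappa^*\ell/4\le35/B$. Finally, $\ell\ge\min\{B,\sqrt n\}/220$, so the
theorem holds with $c=140\cdot220$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.cert}}

\begin{proof}
\emph{Part 1 (The guarantee).} Let $b\le1$, let $\pi$ be certified, and fix
$i\in\Theta$. Put $Q=\mu_i\mu^\dagger(s_i)\ge m^2$ and
$E=-\ip{\phi_i}{\psi^\dagger}$. Since $\pi$ is certified, $g_i(\pi)\ge E$.
Equation \eqref{eq.phi} gives $E\ge Q-\beta\ge(1-b)Q$, and Lemma~\ref{lm.occ}(b)
gives $h_i\le E+(1+b)Q$. Hence
\[
 (1-b)h_i\le(1-b)E+(1+b)E=2E\le2g_i(\pi),
\]
and Theorem~\ref{thm.opt} applies.

\emph{Part 2 (The instance).} Let $k$ be a large integer, let $\xi>0$ be small, and
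put $t=B\xi$. The states are $x,y_+,y_-$, the actions are $0,1,\dots,2k$, and
$\tpi$ always plays $0$. We again use Lemma~\ref{lm.rates}. At $x$, action $0$ has
rate $t$ to each of $y_+$ and $y_-$. The \emph{positive} actions $1,\dots,k$ have
rate $2t$ to $y_+$, and the \emph{negative} actions $k+1,\dots,2k$ have rate $2t$
to $y_-$. All other rates are zero. Let $\sigma(x)=(1+2t)\xi$ and
$\sigma(y_-)=\xi$, and put the remaining mass on $y_+$.

Every policy has $\mu(x)=\xi$ and $\xi\le\mu(y_-)\le(1+2t)\xi$. For small $\xi$ we
thus have $\mu_{\min}=\xi$. A deviation at $x$ moves mass $t\xi$ between $y_+$ and
$y_-$, and other deviations move nothing. So $\beta=t\xi$ and $b=B$.

Let $F(\psi)=\psi(y_+,0)-\psi(y_-,0)$. Then $F(\psi^\dagger)=1-(3+2t)\xi$, and
\begin{equation}\label{eq.three}
 \ip{\phi_{(x,a)}}{\psi}=\xi\bigl(\psi(x,a)-\psi(x,0)\bigr)\pm b\xi^2F(\psi),
\end{equation}
where the sign is that of the action $a\ne0$. We fix $k$ and $\xi$ so that also
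\[
 \frac2k+b\bigl(1-F(\psi^\dagger)\bigr)\le2\tau,\qquad
 (3+4t)\xi+\frac1{bk}\le\frac12 .
\]
Given $L$, which we may enlarge so that $2L\xi>\epsA$, define $\Rp$ as follows. It
is $0$ on the target pairs, $-\epsA/\xi$ on the other pairs at $x$, and $-2L$ on
the other pairs at $y_\pm$. Then $\Theta=\{(x,a):a\ne0\}$.

\emph{Part 3 (Certified policies).} Let $\pi$ be certified, with occupancy measure
$\psi$. Choose a positive action $a_+$ and a negative action $a_-$ with
$\psi(x,a_\pm)\le\xi/k$. Since \eqref{eq.three} is nonnegative for $a_-$, we have
$F(\psi)\le1/(bk)$. For $i=(x,a_+)$, \eqref{eq.three} then gives
\[
 g_i(\pi)\le\frac{2\xi^2}{k}+\xi^2-b\xi^2F(\psi^\dagger)\le(1-b+2\tau)\,\xi^2 .
\]
As $h_i\ge\norm{\phi_i}_2^2\ge2\xi^2$, Theorem~\ref{thm.opt} implies (i).

If $b>1+2\tau$, then $g_i(\pi)<0$. Taking $\Rt=\Rp+\lambda\phi_i$ in
\eqref{eq.identity} and letting $\lambda\to\infty$ proves (ii).

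For (iii), the bound on $F(\psi)$ gives
\[
 \mu^\pi(x)+\psi(y_+,0)+\psi(y_-,0)\le\xi+2(1+2t)\xi+\frac1{bk}\le\frac12 .
\]
So at least half of the mass of $\psi$ lies on pairs with reward $-2L$. Since
$\Rp\le0$ and $\tpi$ has score $0$, we get $\hD^\pi\ge L$. For $\Rt=\Rp$ we have
$\Delta^\pi=\hD^\pi$ and $\Delta^{\tpi}=0$.
\end{proof}

\section{Proofs of Section~\ref{sec.unknown}}\label{app.unknown}

\subsection{Proof of Theorem~\ref{thm.unknown}}

\begin{proof}
\emph{Part 1 (The guarantee).} The rewards $\Rp$ satisfy the constraints of
\eqref{P1} with margin $\widehat\epsilon\ge\epsA$. So Theorem~\ref{thm.main}
applies to the instance with margin $\widehat\epsilon$. Mixing $\psi_0$ with
$\psi^\dagger$ multiplies $\hD$ and each $g_i$ by $\alpha$. By
Theorem~\ref{thm.opt}, $\dpi$ is therefore an $(\alpha\kappa_0,C)$-defense for that
instance, with
\[
 C=2|S|\,\alpha\,\widehat\epsilon=2|S|\min\{\epsD,\widehat\epsilon\}.
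\]
If $\Rt=\Rp$, then $\Delta^{\tpi}=0$ and $\Delta^{\dpi}=\hD^{\dpi}\le C$. If
$\Rt\ne\Rp$, then $\Theta\ne\emptyset$ by Lemma~\ref{lm.cone}, so
$\widehat\epsilon=\epsA$ and $\alpha=\min\{1,\epsD/\epsA\}$. The bound follows in
both cases.

\emph{Part 2 (The converse).} Let $\pi$ be a $(\kappa,C)$-defense and let
$i\in\Theta$. For every $j\in\mathcal N$ we have
$\ip{\phi_i}{\phi_j}=g_i(\pi_j)\le h_i$ and $\langle\Rp,\phi_j\rangle\le-\epsA$.
By Theorem~\ref{thm.opt} and Lemma~\ref{lm.occ}(a),
\[
 \kappa h_i\le g_i(\pi)\le\Lambda(\psi^\pi)\,h_i,\qquad
 \epsA\Lambda(\psi^\pi)\le\hD^\pi\le C .
\]
Since $h_i>0$, we conclude that $\kappa\le C/\epsA$.
\end{proof}

\end{document}
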